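# On the Minimax Rate of User-Level Sparse Regression with Shuffled Differential Privacy and Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When each of $n$ users holds $m$ samples, sparse regression under shuffled differential privacy (SDP) is known to avoid a polynomial dependence on the dimension $d$, provided the design is well conditioned and the signal is strong. This paper determines the optimal error without these assumptions. For bounded data and $\mathrm{poly}(m,\log d,1/\epsilon)\le n\le d^{1/40}$, the minimax excess risk over $k$-sparse vectors in the unit $\ell_1$-ball is
$$\Theta\left(\min\left\{\frac{k\log^2 d}{m\log n},\ \frac{\log d}{\sqrt{m\log n}},\ 1\right\}\right).$$
This is the non-private rate for $m\log n/\log d$ samples. The lower bound holds for robust shuffled protocols with any number of messages and sequential rounds. The upper bound uses one round and pure local privacy. It follows from a general simulation theorem, proved by hypercontractivity: a pure differentially private algorithm with $s$ samples and $D$ possible outputs can be run without a curator once each user holds $O(s\log D/\log n)$ samples. Earlier general transformations require about $s^2$.

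## 1 Introduction

Differential privacy (DP) is cheap for sparse regression when a trusted curator holds the data, because the error grows only logarithmically with $d$. In the local model and the robust shuffled model, users with one sample each must be polynomially many in $d$.

Zhang et al. (2026), building on Ma et al. (2024), showed that several samples per user can remove this barrier. In their protocol, each user runs the Lasso on $m\gtrsim k\log d$ samples, a private vote identifies the support, and a second round estimates the coefficients. The resulting error is close to that of the central model.

The vote succeeds because a restricted eigenvalue (RE) condition and a minimum signal (beta-min) condition lead users to the same support. Neither condition is needed for prediction, with a curator or without privacy. With correlated features, each user may find an excellent sparse predictor that shares no coordinate with anyone else's. This raises the question: *is it enough that each user can solve the problem alone, and if not, what does agreement cost?*

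We answer it up to constant factors. Define
$$\psi_k(s)=\min\left\{\frac{k\log d}{s},\sqrt{\frac{\log d}{s}},1\right\},\qquad m_*=\frac{m\log n}{\log d}.$$
In high dimension, $\psi_k(s)$ is the classical non-private rate for $s$ samples (see Rigollet and Tsybakov, 2011). We show that the private rate is $\psi_k(m_*)$.

**Table 1.** Excess squared prediction error under user-level privacy. Ranges of $n$ are given in the theorems.

| Model | Rounds | Assumptions | Bound | Source |
|---|---|---|---|---|
| Central | – | bounded data | $\tilde O(n^{-1/2}+(n\epsilon)^{-2/3})$ | Talwar et al. (2015), with uniform convergence |
| Shuffle | 2 | linear model, RE, beta-min | $\tilde O\big(\frac{k}{nm}+\frac{k^2}{n^2m\epsilon^2}\big)$ | Zhang et al. (2026) |
| Shuffle, local | any | bounded data | $\Omega(\psi_k(m_*))$ | Theorem 1 |
| Shuffle, local | 1 | bounded data | $O(\psi_k(m_*))$ | Theorem 4 |
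| Shuffle, local | 1 | Gaussian model, any covariance | $O(k\log d/m_*)$ | Theorem 5 |

We make three contributions.

- **A lower bound.** Suppose a target error needs $s$ samples without privacy. In our range of $n$, reaching it under SDP needs $d^{\Omega(s/m)}$ users. The dimension barrier therefore survives when each user holds any constant multiple of the data needed to learn alone.
- **A simulation of the curator.** Any pure DP algorithm can be simulated in one locally private round. The overhead in samples is logarithmic in the number of outputs and does not depend on the algorithm's sample size.
- **A matching upper bound.** Applying the simulation to one random coordinate of an estimator gives the optimal rate for every $k$, so $d^{O(s/m)}$ users suffice. In the Gaussian linear model with any covariance, $m\gtrsim k\log^2d/\log n$ samples per user are enough.

## 2 Related Work

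Ma et al. (2024) and Zhang et al. (2026) study user-level sparse regression through support recovery. Kent et al. (2024) find a related phase transition for sparse means.

Ghazi et al. (2021) introduced correlated sampling as a way to make users agree, and our protocol uses their idea. They asked for tight bounds on the samples per user as a function of the number of users. With Bun et al. (2023), their approach converts a private algorithm with $s$ samples into a user-level one with $m=\tilde O(s^2)$; see also Ghazi et al. (2023). For sparse regression this is quadratic in $k$. Lower bounds for the related problem of replicably learning a finite class are due to Larsen et al. (2026) and G. Zhang (2026).

Lower bounds for robust SDP usually pass through pan-privacy (Balcer et al., 2021; Cheu and Ullman, 2021). That reduction mixes the law of a record with a fixed law, and such a mixture is no longer the law of $m$ i.i.d. samples. Zhang et al. (2026, Appendix F.1) control the discrepancy for one round when $n^{3/2}\epsilon^2\gtrsim dk$, which excludes $n\le d^{1/40}$. We keep the one-user hybrid step of Cheu and Ullman and replace the reduction.

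## 3 Preliminaries

**Notations.** Logarithms are natural, and $c,C$ are positive absolute constants. Throughout, $0<\epsilon\le1$, $1\le k\le d$, and $d$ exceeds an absolute constant. We write $Ph=\mathbb E_P[h]$, $\Sigma=\mathbb E[xx^\top]$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. If $\max_j\Sigma_{jj}\le1$, then $\|v\|_\Sigma\le\|v\|_1$.

### 3.1 Differential Privacy

An algorithm $A$ is $(\epsilon,\delta)$-DP if $\mathbb P[A(Z)\in E]\le e^\epsilon\,\mathbb P[A(Z')\in E]+\delta$ for all events $E$ and all $Z,Z'$ differing in one record. When $\delta=0$ we write $\epsilon$-DP. A record is one sample at the sample level, and all $m$ samples of a user at the user level.

**Definition 1 (Robust SDP).** A protocol divides the users into batches in advance, and the batches speak in turn. Each user sends any finite number of messages from a countable set. The messages may depend on the user's identity and record, private and public coins, and the view so far. The *view* consists of the public coins and the multiset of messages of each batch. The output is a randomized function of the view.

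The protocol is *robust $(\epsilon,\delta)$-SDP* if, for all public coins and earlier views, the multiset sent by any strict majority of a batch is user-level $(\epsilon,\delta)$-DP.

This includes the $1/3$-robust protocols considered by Zhang et al. (2026), and all sequentially interactive local protocols. Some such restrictions are necessary for a lower bound. A shuffler can emulate a curator if users speak twice (Beimel et al., 2020) or if robustness is dropped (Bitansky et al., 2025).

### 3.2 Problem Setup

All $nm$ samples $z=(x,y)$ are i.i.d. from a distribution $\mathcal D$. The risk of a function $f$ is $R_{\mathcal D}(f)=\mathbb E(y-f(x))^2$, and we identify $\theta$ with $x\mapsto\langle x,\theta\rangle$. Let $\widetilde\Theta_k=\{\theta:\|\theta\|_0\le k,\ \|\theta\|_1\le1\}$. The minimax excess risk is
$$\mathcal R=\inf_{\hat f}\ \sup_{\mathcal D}\Big\{\mathbb E R_{\mathcal D}(\hat f)-\min_{\theta\in\widetilde\Theta_k}R_{\mathcal D}(\theta)\Big\}.$$
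The supremum is over all distributions on $[-1,1]^d\times[-1,1]$. The infimum is over robust $(\epsilon,\delta)$-SDP protocols, whose output need not be sparse or linear.

## 4 The Cost of Agreement in User-Level SDP

The hard instances contain features of many quality levels. Each level is much rarer than the one below it, and neighboring levels are too close for one user to separate reliably. The features that look best to a user are then mostly lucky members of lower levels.

**Definition 2 (Hard Distribution).** For $2\le n\le d^{1/40}$, set
$$N=n^4,\qquad T=\Big\lfloor\frac{\log d}{10\log N}\Big\rfloor,\qquad \phi=\min\Big\{\frac\pi2,\ T\sqrt{\frac{\log N}{m}}\Big\},\qquad \mu_\ell=\sin\frac{\phi\ell}{T}.$$
Draw levels $\lambda_1,\dots,\lambda_d\in\{-T,\dots,T\}$ independently, with $\mathbb P[\lambda_j=\ell]\propto N^{-5|\ell|}$. Under $\mathcal D_\lambda$, the response $y$ is a uniform sign and $x_j=y\xi_j$. The $\xi_j$ are signs with means $\mu_{\lambda_j}$, independent of each other and of $y$.

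The zero predictor has risk $1$ on these instances, and no protocol does noticeably better.

**Proposition 1.** *Let $C\le n\le d^{1/40}$ and $\delta\le n^{-2}$. For every robust $(\epsilon,\delta)$-SDP protocol, averaging also over $\lambda$,*
$$\mathbb E R_{\mathcal D_\lambda}(\hat f)\ge1-C\log d/n .$$

The proof lets the two halves of each batch take turns hiding one another. This shows that the view barely changes under one step of a Markov chain on $\lambda$. After $O(\log d)$ steps, the chain has forgotten the sign of every feature.

**Theorem 1.** *If $\delta\le n^{-2}$ and $(m\log d)^2\le n\le d^{1/40}$, then $\mathcal R\ge c\,\psi_k(m_*)$.*

The barrier also appears in exactly linear models with strong signals and no noise.

**Theorem 2.** *Let $\delta\le n^{-2}$, $k\le\sqrt d$, $\log^2d\le n\le d^{1/100}$ and $m\le ck\log^2d/\log n$. For every robust $(\epsilon,\delta)$-SDP protocol there is a distribution with $\mathbb E R_{\mathcal D}(\hat f)\ge1/2$ such that $\max_j\Sigma_{jj}\le1$ and $y=\langle x,\theta^*\rangle\in\{\pm1\}$. Here $\theta^*$ has $k$ nonzero entries, all equal to $1/\sqrt k$.*

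A single user can learn these instances from $O(k\log d)$ samples, since there are at most $d^k$ candidates for $\theta^*$.

## 5 Attaining the Limit in One Round

### 5.1 Simulating the Curator

Let $A$ be a sample-level $1$-DP algorithm that maps $s$ samples to $[D]$. A user with $m\ge Ks$ samples $U$ forms $s$ disjoint blocks of size $K$. Let $p_U$ be the law of the output of $A$, given $U$, when its input is one uniformly chosen sample from each block. Then $\bar p=\mathbb E\,p_U$ is the law of $A$ on $s$ fresh samples. We discard outputs with $\bar p(j)=0$.

**Proposition 2.** *For every data distribution and every $K\ge6$,*
$$\mathbb E\sum_j\frac{p_U(j)^2}{\bar p(j)}\le D^{6/K}.$$

The bound does not depend on $s$. Privacy of $A$ is essential: if $A$ outputs its first sample and the data are uniform on $[D]$, the left side is at least $D/K$.

**Algorithm 1 (Curator Simulation).**

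1. **Public coins:** independent standard exponential variables $E_1,\dots,E_D$.
2. **Each user:** compute $J=\arg\min_jE_j/p_U(j)$. Flip each bit of the indicator vector of $J$ independently with probability $1/(1+e^{\epsilon/2})$, and send the result as one message.
3. **Aggregator:** debias and average the messages to obtain $\tilde q$. Find a probability vector $\hat q$ closest to $\tilde q$ in $\ell_\infty$, and output $\hat J\sim\hat q$.

Step 2 combines exponential-clock sampling (see Li and El Gamal, 2018) with the randomizer of Erlingsson et al. (2014).

**Theorem 3.** *Each message of Algorithm 1 is user-level $\epsilon$-DP. For $K\ge6$ and every data distribution,*
$$d_{TV}\big(\mathrm{law}(\hat J),\bar p\big)\le6D^{3/K}\Big(\frac{\log 2D}{n\epsilon^2}\Big)^{1/4}.$$

### 5.2 Upper Bound

A $k$-sparse estimator has $\log D\approx k\log d$, so simulating it directly would cost a second factor of $k$. Because the risk is convex, we need only the estimator's mean. The mean can be recovered from independent draws of single coordinates, for which $D=2d+1$.

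For $\|\theta\|_1\le1$, a *random atom* of $\theta$ equals $\mathrm{sign}(\theta_j)e_j$ with probability $|\theta_j|$, and $0$ with the remaining probability. Its expectation is $\theta$.

**Algorithm 2 (One-Round Regression).** Set $K=\lceil48\log(2d+1)/\log n\rceil$ and $s=\lfloor m/K\rfloor$. The input is a sample-level $1$-DP estimator $A_0$ on $s$ samples, with values in the $\ell_1$-ball of radius $B\ge1$.

1. Let $A$ run $A_0$, divide the result by $B$, and output a random atom of it.
2. Form $g=\lceil B^2m\rceil$ groups of $\lfloor n/g\rfloor$ users. In parallel, each group runs Algorithm 1 for $A$ with its own public coins, tagging messages with the group number.
3. Output $\hat\theta$, equal to $B$ times the average of the $g$ resulting atoms.

**Theorem 4.** *If $(m\log d/\epsilon^2)^8\le n\le d$, a one-round, user-level $\epsilon$-locally private protocol has expected excess risk at most $C\psi_k(m_*)$ for every distribution on $[-1,1]^d\times[-1,1]$. If moreover $n\le d^{1/40}$ and $\delta\le n^{-2}$, then*
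$$\mathcal R=\Theta\big(\psi_k(m_*)\big).$$

In this range, neither interaction nor robust shuffling improves on one locally private round by more than a constant factor. The method also handles unbounded data and large coefficients that cancel.

**Theorem 5.** *Let $x\sim N(0,\Sigma)$, where $\Sigma$ is unknown, possibly singular, and has $\max_j\Sigma_{jj}\le1$. Let $y=\langle x,\theta^*\rangle+\zeta$ with independent $\zeta\sim N(0,1)$, $\|\theta^*\|_0\le k$, and $\|\theta^*\|_1\le B$ for a known $B\ge1$. If $(B^2m\log d/\epsilon^2)^8\le n\le d$ and $m\ge Ck\log^2d/\log n$, a one-round, user-level $\epsilon$-locally private protocol achieves*
$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\le C\,\frac{k\log^2d}{m\log n}.$$

## 6 Conclusion

For high-dimensional sparse regression with an arbitrary bounded design, $n$ users with $m$ samples each are worth $\Theta(m\log n/\log d)$ non-private samples, under both local and robust shuffled privacy. Our protocols use public coins and are not computationally efficient. The instances behind Theorem 1 may be misspecified, and those behind Theorem 2 are not Gaussian. Whether the factor $\log d/\log n$ in Theorem 5 is necessary remains open.

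## Appendix A. Proofs for Section 4

### A.1 Switching Half of the Users

Let $P_\omega$ be a random distribution on a finite set, with mean $\bar P$. Call it *$\kappa$-weak*, for $\kappa\le1$, if
$$\mathrm{Var}_\omega(P_\omega h)\le\kappa\,\mathrm{Var}_{\bar P}(h)\quad\text{for all }h.$$
We use two facts.

- By Cauchy–Schwarz, $\mathbb E\chi^2(P_\omega\|\bar P)\le\kappa$ implies that $P_\omega$ is $\kappa$-weak.
- A product of independent $\kappa$-weak distributions is $\kappa$-weak (Witsenhausen, 1975). Indeed, $h\mapsto P_\omega h$ is then a tensor product of maps that fix constants, preserve means, and have $L_2$-norm at most $\sqrt\kappa$ on mean-zero functions.

Split every batch into two halves whose sizes differ by at most one. Let $\mathcal V(P,Q)$ be the law of the view when records are independent, with law $P$ in all first halves and $Q$ in all second halves.

**Lemma 1.** *If $P_\omega$ is $\kappa$-weak and $Q$ is fixed, then*
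$$\mathbb E\,d_{TV}\big(\mathcal V(P_\omega,Q),\mathcal V(\bar P,Q)\big)\le n(e^\epsilon\sqrt\kappa+\delta).$$
*The same holds with the halves exchanged.*

*Proof.* Condition on the public coins and order the first-half users by batch. In hybrid $i$, the first $i$ of them draw from $\bar P$ and the rest draw from $P_\omega$. Hybrids $i-1$ and $i$ differ only at user $i$.

Let $W$ consist of the views of earlier batches and the combined multiset sent by user $i$ and the opposite half of that user's batch. Let $\Gamma(\cdot\mid u)$ be the law of $W$ when user $i$ has record $u$. This kernel does not depend on $\omega$. It is $(\epsilon,\delta)$-DP, because user $i$ and the opposite half form a strict majority. Given $\omega$, both hybrids obtain the full view from $W$ by the same randomized map.

Fix a record $u_0$ and put $h_w(u)=\min\{\Gamma(w\mid u),e^\epsilon\Gamma(w\mid u_0)\}$. Privacy gives $\sum_w(\Gamma(w\mid u)-h_w(u))\le\delta$ for every $u$. The expected distance between the two hybrids is therefore at most
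$$\delta+\sum_w\mathbb E|P_\omega h_w-\bar Ph_w|\le\delta+\sqrt\kappa\sum_we^\epsilon\Gamma(w\mid u_0)=\delta+e^\epsilon\sqrt\kappa .$$
Summing over $i$ proves the lemma. ∎

### A.2 Proof of Proposition 1

A record consists of $m$ uniform responses and $d$ independent columns of $\xi$-values. Column $j$ has law $P_{\lambda_j}$, where $P_\ell$ is the law of $m$ independent signs with mean $\mu_\ell$. Write $\mathsf P_\lambda$ for the law of the record.

For $\ell\ne0$, let $\ell^-$ be the neighbor of $\ell$ toward zero. Concavity of the sine on $[0,\pi/2]$ gives $(\mu_\ell-\mu_{\ell^-})^2\le(\phi/T)^2(1-\mu_{\ell^-}^2)$. Hence
$$1+\chi^2(P_\ell\|P_{\ell^-})=\Big(1+\frac{(\mu_\ell-\mu_{\ell^-})^2}{1-\mu_{\ell^-}^2}\Big)^m\le e^{m\phi^2/T^2}\le N.\tag{1}$$
By Markov's inequality, the set $\{P_\ell\le N^2P_{\ell^-}\}$ has $P_\ell$-probability at least $1-1/N$. Let $G_\ell$ be $P_\ell$ conditioned on this set. Then, pointwise,
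$$G_\ell\le P_\ell/(1-1/N),\qquad G_\ell\le2N^2P_{\ell^-}.\tag{2}$$

**Step 1: auxiliary labels.** Independently give each coordinate $j$ a label $\nu_j$. If $\lambda_j=\ell$, the label is:

- $\mathsf e_\ell$ with probability $1/2$, provided $\ell\neq0$;
- $\mathsf e_{\ell'}$ with probability $N^{-3}$, for each of the at most two $\ell'$ with $(\ell')^-=\ell$;
- $\mathsf v_\ell$ otherwise.

Set $Q_{\mathsf e_\ell}=G_\ell$, and define $Q_{\mathsf v_\ell}$ by requiring $\mathbb E[Q_{\nu_j}\mid\lambda_j=\ell]=P_\ell$. This defines a probability distribution, since by (2) the $\mathsf e$-labels contribute at most $\big(\frac1{2(1-1/N)}+\frac4N\big)P_\ell\le P_\ell$ to the mixture.

Let $\mathsf Q_\nu$ be the law of a record with uniform responses and independent columns drawn from $Q_{\nu_j}$. Its samples need not be i.i.d., but privacy holds for all records.

**Step 2: given $\lambda$, $\mathsf Q_\nu$ is $15/N$-weak with mean $\mathsf P_\lambda$.** It suffices to bound $\mathbb E[\chi^2(Q_{\nu_j}\|P_\ell)\mid\lambda_j=\ell]$. By (2), the $\mathsf e$-labels contribute at most $1/N+2N^{-3}\cdot2N^2=5/N$. Writing $w$ for the label probabilities,
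$$w(\mathsf v_\ell)(Q_{\mathsf v_\ell}-P_\ell)=-\sum_{\mathsf e}w(\mathsf e)(Q_{\mathsf e}-P_\ell).$$
By Cauchy–Schwarz, the contribution of $\mathsf v_\ell$ is at most $(1-w(\mathsf v_\ell))/w(\mathsf v_\ell)\le2$ times that of the $\mathsf e$-labels. The total is at most $15/N$.

**Step 3: given $\nu$, $\mathsf P_\lambda$ is $1/N$-weak.** The levels remain independent given $\nu$. The label $\mathsf v_\ell$ determines the level. Given $\mathsf e_\ell$, the level is $\ell$ with probability
$$q=\frac{N^{-5}/2}{N^{-5}/2+N^{-3}}\le N^{-2},$$
and is $\ell^-$ otherwise. With $\bar P=qP_\ell+(1-q)P_{\ell^-}$, the expected divergence from $\bar P$ is
$$q(1-q)\sum\frac{(P_\ell-P_{\ell^-})^2}{\bar P}\le q\,\chi^2(P_\ell\|P_{\ell^-})\le\frac1N,$$
using (1).

**Step 4: resampling the levels.** Let $\mathcal V_\lambda=\mathcal V(\mathsf P_\lambda,\mathsf P_\lambda)$ and $\bar{\mathsf P}_\nu=\mathbb E[\mathsf P_\lambda\mid\nu]$. Consider
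$$\mathcal V_\lambda\ \longrightarrow\ \mathcal V(\mathsf P_\lambda,\mathsf Q_\nu)\ \longrightarrow\ \mathcal V(\bar{\mathsf P}_\nu,\mathsf Q_\nu).$$
Apply Lemma 1 conditionally on $\lambda$ for the first arrow, and conditionally on $\nu$ for the second. Each arrow costs at most $n(e\sqrt{15/N}+\delta)\le12/n$ in expected total variation.

The last law depends only on $\nu$. So if $\lambda'$ is a fresh draw from the law of $\lambda$ given $\nu$, then $\mathbb E\,d_{TV}(\mathcal V_\lambda,\mathcal V_{\lambda'})\le48/n$. Iterating gives a stationary Markov chain $\lambda^{(0)},\dots,\lambda^{(t)}$ with independent coordinates and
$$\mathbb E\,d_{TV}(\mathcal V_{\lambda^{(0)}},\mathcal V_{\lambda^{(t)}})\le48t/n.\tag{3}$$

**Step 5: forgetting the signs.** A coordinate at $\ell\ne0$ moves to $\ell^-$ with probability $(1-q)/2$. It moves one step outward with probability at most $N^{-3}$, and otherwise stays. Until it reaches zero, each step therefore multiplies the expectation of $2^{|\ell|}$ by at most $0.8$. Initially $\mathbb E2^{|\lambda_j|}\le2$.

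Take $t=\lceil10\log d\rceil$, and let $F$ be the event that every coordinate has visited zero by time $t$. Then $\mathbb P[F^c]\le2d(0.8)^t\le2/d$. Reflecting each coordinate's path after its first visit to zero shows that, given $\lambda^{(0)}$ and $F$, the vectors $\lambda^{(t)}$ and $-\lambda^{(t)}$ have the same law.

Clipping $\hat f$ to $[-1,1]$ does not increase its risk, so assume it is clipped. Put $\gamma_\lambda(f)=\mathbb E_{\mathcal D_\lambda}[yf(x)]\in[-1,1]$. Then $\gamma_{-\lambda}=-\gamma_\lambda$ and $R_{\mathcal D_\lambda}(f)\ge1-2\gamma_\lambda(f)$.

If $\hat f$ is computed from a view drawn from $\mathcal V_{\lambda^{(0)}}$, the symmetry gives $\mathbb E\gamma_{\lambda^{(t)}}(\hat f)\le2/d$. By (3), drawing the view from $\mathcal V_{\lambda^{(t)}}$ instead changes this expectation by at most $96t/n$. Since $\lambda^{(t)}$ has the law of $\lambda$, the proposition follows. ∎

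### A.3 Proof of Theorem 1

Let $a=\log d/\sqrt{m\log n}$, so that $\psi_k(m_*)=\min\{ka^2,a,1\}\ge1/m$. Since $T\ge\log d/(20\log N)$,
$$\phi\ge\min\{\pi/2,\ a/40\}.\tag{4}$$
Thus $\mu:=\mu_T\ge c\min\{1,a\}$. Let $k'=\min\{k,\lfloor1/\mu\rfloor\}$, which is at most $C\sqrt m\le\sqrt d/4$.

Each coordinate has level $T$ with probability at least $N^{-5T}/2\ge1/(2\sqrt d)$. By Chebyshev's inequality, at least $k'$ coordinates have that level, except with probability $8/\sqrt d$. Put weight $\mu/2$ on $k'$ of them. The resulting $\theta$ lies in $\widetilde\Theta_k$, and with $u=k'\mu^2\le1$,
$$R_{\mathcal D_\lambda}(\theta)\le(1-u/2)^2+u/4\le1-u/2.$$
Also $u\ge\min\{k\mu^2,\mu/2\}\ge c\psi_k(m_*)$. On the exceptional event, $\theta=0$ has risk $1$.

By Proposition 1, the average excess risk is at least $c\psi_k(m_*)-C\log d/n$. The last term is at most $C/(m\log d)$, and is absorbed when $d$ is large. ∎

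### A.4 Proof of Theorem 2

Let $d'=\lfloor d/k\rfloor\ge d^{0.49}\ge n^{49}$ and $m_0=\lfloor\log^2d'/(4000\log n)\rfloor\ge\frac12\log n$. Use Definition 2 with parameters $(d',m_0,n)$. By (4), $\phi=\pi/2$, so a feature of level $T$ equals $y$.

Draw independent level vectors $\lambda^1,\dots,\lambda^k$ for $k$ disjoint blocks of $d'$ coordinates. To generate a sample, choose $b\in[k]$ uniformly and draw $(x',y)\sim\mathcal D_{\lambda^b}$. Set $x=\sqrt k\,x'$ on block $b$ and zero elsewhere. Except with probability $ke^{-\sqrt{d'}/2}=o(1)$, every block has a feature of level $T$, and the distribution has the stated form.

Clip $\hat f$ to $[-1,1]$. Fix $b$ and the level vectors of the other blocks. A user with $m_0$ samples from $\mathcal D_{\lambda^b}$ can simulate $m$ samples of the combined distribution, unless more than $m_0$ of them fall in block $b$. In that case the user substitutes a fixed record. For small enough $c$, this happens with probability at most $(em/(km_0))^{m_0}\le e^{-4m_0}\le n^{-2}$.

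The simulation preserves robust privacy. By Proposition 1, the expected risk on block $b$ is at least $1-C\log d/n=1-o(1)$. Average over $b$ and discard the exceptional level vectors, on which the risk is at most $4$. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Proposition 2

Call a positive function $f$ of $s$ samples *regular* if changing one sample changes $f$ by a factor of at most $e$. Let $(Sf)(U)$ be the average of $f$ over all ways of choosing one sample from each block of $U$. Norms below are taken under i.i.d. samples.

**Lemma 2.** *If $f$ is regular, $K\ge3$ and $r=1+3/K$, then $\|Sf\|_2\le\|f\|_r$.*

The induction below is the classical tensorization of hypercontractivity (Bonami, 1970). Salez et al. (2023) use a similar restriction to regular functions for log-Sobolev inequalities.

*Proof.* For $s=1$, normalize $\mathbb Ef=1$, so that $f\le e$. Then $\|Sf\|_2^2=1+\mathrm{Var}(f)/K$. On $(0,e]$, the second derivative of $t^r$ is at least $r(r-1)/e$. Taylor's theorem at $1$ and Bernoulli's inequality give
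$$\|f\|_r^2\ge\Big(1+\frac{r(r-1)}{2e}\mathrm{Var}(f)\Big)^{2/r}\ge1+\frac{r-1}{e}\mathrm{Var}(f)\ge\|Sf\|_2^2 .$$

For $s>1$, let $U'$ denote the first $s-1$ blocks. Let $F(U',z)$ be the average of $f$ over choices from those blocks, with last argument $z$. The function $F(U',\cdot)$ is regular. The case $s=1$, Minkowski's integral inequality for $r\le2$, and the induction hypothesis give in turn
$$\|Sf\|_2\le\big\|\,\|F\|_{L_r(z)}\big\|_{L_2(U')}\le\big\|\,\|F\|_{L_2(U')}\big\|_{L_r(z)}\le\|f\|_r.\qquad∎$$

Now let $f_j(z_1,\dots,z_s)=\mathbb P[A(z_1,\dots,z_s)=j]$. This function is regular because $A$ is $1$-DP, and $p_U(j)=(Sf_j)(U)$. Since $f_j\le1$, Lemma 2 gives $\mathbb E\,p_U(j)^2\le\bar p(j)^{2/r}$. Using $2/r-1\ge1-6/K\ge0$ and concavity,
$$\mathbb E\sum_j\frac{p_U(j)^2}{\bar p(j)}\le\sum_j\bar p(j)^{1-6/K}\le D^{6/K}.\qquad∎$$

### B.2 Proof of Theorem 3

Two indicator vectors differ in at most two bits, so each message is $\epsilon$-DP.

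Let $M=D^{6/K}$. Given $U$, the variables $E_j/p_U(j)$ are independent exponentials whose rates sum to one. Hence $J\sim p_U$, and $E_J/p_U(J)$ is a standard exponential independent of $J$. Proposition 2 gives $\mathbb E[E_J/\bar p(J)]\le M$. For $L>0$, the list $\Lambda=\{j:E_j\le L\bar p(j)\}$ therefore satisfies
$$\mathbb E|\Lambda|\le L,\qquad\mathbb P[J\notin\Lambda]\le M/L.$$

Let $q$ be the law of $J$ given the public coins, so that $\mathbb Eq=\bar p$. Given these coins, the debiased messages are i.i.d. with mean $q$. Each of their entries lies in an interval of length $\coth(\epsilon/4)\le5/\epsilon$. Hoeffding's lemma and the maximal inequality give
$$\mathbb E\big[\|\tilde q-q\|_\infty\mid E_1,\dots,E_D\big]\le\tau:=4\sqrt{\log(2D)/(n\epsilon^2)}.$$
Also $\|\hat q-q\|_\infty\le2\|\tilde q-q\|_\infty$. Splitting the coordinates into $\Lambda$ and its complement,
$$d_{TV}(\mathrm{law}(\hat J),\bar p)\le\mathbb E\sum_j(q_j-\hat q_j)_+\le2\tau L+M/L.$$
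The best choice of $L$ gives $2\sqrt{2\tau M}$, which is at most the stated bound. ∎

### B.3 Proof of Theorem 4

**Lemma 3.** *Suppose $(B^2m\log d/\epsilon^2)^8\le n\le d$, $K\le m$ and $\max_j\Sigma_{jj}\le1$. Let $\bar\theta$ be the mean output of $A_0$ on $s$ fresh samples. Then $s\ge cm_*$, and Algorithm 2 satisfies*
$$\|\mathbb E\hat\theta-\bar\theta\|_1\le C/m,\qquad\mathbb E\|\hat\theta-\mathbb E\hat\theta\|_\Sigma^2\le1/m.$$

*Proof.* We have $48\le K\le C\log d/\log n$, so $s\ge m/(2K)\ge cm_*$. Also $D^{3/K}\le n^{1/16}$. By Theorem 3, each group's output is within total variation distance
$$\beta\le Cn^{1/16}\Big(\frac{g\log d}{n\epsilon^2}\Big)^{1/4}\le Cn^{1/16-7/32}\le Cn^{-1/8}\le\frac{C}{B^2m}$$
of the output of $A$, whose mean is $\bar\theta/B$. The bias is thus at most $2B\beta$ in $\ell_1$. The $g$ atoms are i.i.d. with $\Sigma$-norm at most one, so the variance is at most $B^2/g$. ∎

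If $m<K$ or $s<\log d$, then $\psi_k(m_*)\ge c$ and the zero predictor suffices. Otherwise take $B=1$, and let $A_0$ sample from the progressive mixture rule (see Juditsky et al., 2008), as follows.

Let $\mathcal C$ be the set of $k$-sparse averages of $h$ elements of $\{0,\pm e_1,\dots,\pm e_d\}$, with repetition allowed. Then
$$|\mathcal C|\le\min\{(2d+1)^h,\ (d(2h+1))^k\}.$$
Write $R=R_{\mathcal D}$. By Maurey's argument, the average of $h$ independent random atoms of $\theta\in\widetilde\Theta_k$ has expected risk at most $R(\theta)+1/h$. Hence $\min_{\mathcal C}R\le\min_{\widetilde\Theta_k}R+1/h$.

Let $\ell(\theta,z)=(y-\langle x,\theta\rangle)^2\in[0,4]$, and define distributions on $\mathcal C$ by
$$w_t(\theta)=Z_t^{-1}\exp\Big(-\frac18\sum_{i\le t}\ell(\theta,z_i)\Big).$$
The algorithm $A_0$ chooses $t$ uniformly from $\{0,\dots,s\}$ and outputs a draw from $w_t$. Changing one sample changes each exponent by at most $1/2$, so $A_0$ is $1$-DP (McSherry and Talwar, 2007).

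Let $\theta_t$ be the mean of $w_t$, and introduce an extra independent sample $z_{s+1}$ for the analysis. Since $e^{-v^2/8}$ is concave on $[-2,2]$, we have $\ell(\theta_t,z_{t+1})\le8\log(Z_t/Z_{t+1})$. Sum over $t=0,\dots,s$, take expectations, and use convexity of $R$. This gives
$$R(\bar\theta)\le\min_{\mathcal C}R+\frac{8\log|\mathcal C|}{s+1}.$$
As $s\le d$, the choice $h=s$ gives excess risk at most $Ck\log d/s$. The choice $h=\lceil\sqrt{s/\log d}\rceil$ gives $C\sqrt{\log d/s}$. The better choice gives $C\psi_k(s)$.

Finally, $R$ is quadratic and is $4$-Lipschitz in $\ell_1$ on the unit $\ell_1$-ball. By Lemma 3,
$$\mathbb ER(\hat\theta)=R(\mathbb E\hat\theta)+\mathbb E\|\hat\theta-\mathbb E\hat\theta\|_\Sigma^2\le R(\bar\theta)+C/m.$$
Since $s\ge cm_*$ and $1/m\le\psi_k(m_*)$, the upper bound follows. A locally private protocol is robust SDP, so Theorem 1 gives the last assertion. ∎

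### B.4 Proof of Theorem 5

Let $\mathcal C$ consist of the $k$-sparse vectors with $\ell_1$-norm at most $B$ and entries in $(km)^{-1}\mathbb Z$. Then $\log|\mathcal C|\le Ck\log d$. Rounding $\theta^*$ toward zero gives $\theta^0\in\mathcal C$ with $\|\theta^0-\theta^*\|_\Sigma\le1/m$.

Use the loss $\ell(\theta,z)=1-e^{-(y-\langle x,\theta\rangle)^2/2}\in[0,1]$. Let $A_0$ draw from $w(\theta)\propto\exp(-\frac1{16}\sum_{i\le s}\ell(\theta,z_i))$ on $\mathcal C$. This algorithm is $1$-DP.

Put $X_\theta=\ell(\theta,z)-\ell(\theta^*,z)$ and $\Delta_\theta=\min\{1,\|\theta-\theta^*\|_\Sigma^2\}$. A Gaussian integral and concavity give
$$\mathbb EX_\theta=2^{-1/2}-\big(2+\|\theta-\theta^*\|_\Sigma^2\big)^{-1/2}\ge\Delta_\theta/8.$$
The loss is bounded and $1$-Lipschitz in the residual, so $\mathbb EX_\theta^2\le\Delta_\theta$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we obtain
$$\mathbb Ee^{-X_\theta/16}\le e^{-\Delta_\theta/256},\qquad\mathbb Ee^{X_{\theta^0}/16}\le1+1/m.$$
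Since $w(\theta)\le\sqrt{w(\theta)/w(\theta^0)}$ and $s\le m$, Cauchy–Schwarz gives $\mathbb Ew(\theta)\le2e^{-s\Delta_\theta/512}$. The output $\theta$ of $A_0$ therefore satisfies $\mathbb P[\Delta_\theta\ge v]\le2|\mathcal C|e^{-sv/512}$. Integrating, and using $\|\theta-\theta^*\|_\Sigma\le2B$,
$$\|\bar\theta-\theta^*\|_\Sigma^2\le\mathbb E\|\theta-\theta^*\|_\Sigma^2\le\frac{Ck\log d}{s}+8B^2|\mathcal C|e^{-s/512}.$$
The condition on $m$ makes $s$ at least a large constant times $k\log d$, so the last term is at most $1/d\le1/s$. Lemma 3 now gives
$$\mathbb E\|\hat\theta-\theta^*\|_\Sigma^2\le\frac{Ck\log d}{s}+\frac Cm\le\frac{Ck\log d}{m_*}.\qquad∎$$
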